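# Short Security Proofs for Learned Bloom Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned Bloom filter (LBF) answers approximate membership queries with the help of a learning model. Almashaqbeh, Bishop and Tirmazi gave two existence theorems for LBFs that resist adaptive polynomial-time adversaries. One gives full adaptive security from pseudorandom permutations, and the other gives bet-or-pass security from one-way functions. Their proofs import security theorems for classical filters, strengthen them, and compose two copies. We prove both theorems directly, under the same assumptions and within the same memory bounds. For the first, we let the two backup filters share their key and hash functions. Security then reduces to the ordinary false positive rate of one filter at a point drawn before any query is made. The given model is retained whenever its backup filter achieves error $\varepsilon$ on $n$ elements, as the original proof presupposes. For the second, we replace four cuckoo tables by one set of fingerprints. For fixed $\varepsilon<1/2$, this takes at most $n(\log\frac1\varepsilon+6)$ bits besides the model and one key.

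## 1 Introduction

A Bloom filter [3] is a compressed description of a set $S$. It accepts every member of $S$, and accepts any fixed non-member with probability at most $\varepsilon$. A learned Bloom filter (LBF) [10] first consults a model trained on $S$, and keeps a classical Bloom filter (CBF) as a backup for the members that the model misses.

The bound $\varepsilon$ need not hold for an input chosen after interacting with the filter, and the model opens further lines of attack [15]. Almashaqbeh, Bishop and Tirmazi [1] formalized this threat and gave two main theorems.

- **[1, Theorem 10].** Take a standard LBF of $m$ bits, of which $m_C$ belong to its backup. If pseudorandom permutations (PRPs) exist, there is an LBF of a particular form, called a PRP-LBF, that is secure against fully adaptive adversaries and uses $m+m_C+2\lambda$ bits.
- **[1, Theorem 14].** Take a model of $m_L$ bits and $0<\varepsilon<1/2$. If one-way functions exist, there is an LBF that is secure against bet-or-pass adversaries and uses $m_L+O(n\log\frac1\varepsilon+\lambda)$ bits.

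Here $n=|S|$ and $\lambda$ is the security parameter. Each proof has three layers. It quotes a security theorem for CBFs, due to Naor and Yogev [14] or to Naor and Oved [13], the latter resting on cuckoo hashing. It extends that theorem to adversaries who see the representation. Finally, it argues that two secure backups remain secure when the adversary may choose between them.

### 1.1 Contributions

We prove both theorems without these layers. After the usual replacement of a pseudorandom object by a random one, each security argument takes one paragraph. The only result that the two proofs import is that one-way functions yield pseudorandom functions (PRFs).

**Full adaptivity (Theorem 1).** We cut both backups out of a single filter for the whole set. Whichever backup the adversary attacks, its false positive is also one of that single filter, so nothing has to be composed. This avoids a step of [1] that fails for general backup filters (Remark 1). We then sample the image of the adversary's guess in advance, after which the definition of a Bloom filter finishes the proof.

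The resulting PRP-LBF keeps the given model if the given backup is an $(n,\varepsilon)$-Bloom filter. The proof in [1] uses this hypothesis, although the statement omits it. We also prove the statement without the hypothesis, in which case our PRP-LBF routes its queries by a constant model.

**Bet-or-pass (Theorem 2).** We prefix a pseudorandom fingerprint with the model's verdict and store the resulting strings as one set. A set of at most $n$ strings can match at most $n$ fingerprints, and this is the whole security argument. No insertion can fail, so no analysis of cuckoo hashing is needed.

### 1.2 Related Work

**Classical filters.** Permuting the input by a PRP, and analyzing a random permutation in its place, is the method of Naor and Yogev [14]. Naor and Oved [13] introduced bet-or-pass security and achieved it by comparing fresh PRF values with fingerprints in cuckoo tables. Our second proof uses the same principle. The notion is studied further in [11] and in [16], which shows that a standard CBF with pseudorandom hash functions does not meet it. Keyed filters with exposed representations are analyzed in [5, 6].

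The fingerprint set is due to Carter et al. [4], and Bender et al. [2] use its collision bound against adaptive queries. We encode it by Golomb's method [8]. Sampling the guess in advance is the bottom-card solution of the "next card red" puzzle; see Winkler [18].

**Learned filters.** Routing each query to a backup selected by the model is due to Vaidya et al. [17]. The games and the PRP-LBF are from [1]. Mitzenmacher's sandwiched LBF [12] stores a filter for all of $S$ in front of the model. The single filter in our first proof plays a similar role, but for standard CBFs it is never stored.

### 1.3 Future Directions

Like [1], we treat static sets, queries that leave the representation unchanged, and efficient adversaries. Our first proof needs the backups to share their hash functions. It would be useful to characterize the CBFs for which independently built backups are equally safe.

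## 2 Preliminaries

**Notation.** Elements come from a finite domain $\mathfrak D$ with $n<|\mathfrak D|$, and logarithms are binary. The error $\varepsilon$ is fixed. The quantities $n$, $\log|\mathfrak D|$ and the query budget $t$ are at most polynomial in $\lambda$. Adversaries run in probabilistic polynomial time and may be non-uniform. We write $\mathsf{negl}$ for a negligible function of $\lambda$, which may depend on the adversary.

**Definition 1.** An *$(n,\varepsilon)$-Bloom filter* $\mathbf C$ consists of two polynomial-time algorithms. The randomized algorithm $\mathbf C_1$ maps a set $T\subseteq\mathfrak D$ of size $n$ to a representation. The deterministic algorithm $\mathbf C_2$ decides whether a representation *accepts* an element. For every such $T$, the representation $\mathbf C_1(T)$ always accepts all of $T$ (*completeness*), and accepts each $y\notin T$ with probability at most $\varepsilon$ (*soundness*).

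A *standard* CBF consists of hash functions and a bit array. Inserting an element sets the bits to which it hashes, and an element is accepted when all its bits are set.

**Pseudorandomness.** A PRP or PRF is an efficient family of permutations or functions with $\lambda$-bit keys. For a random key, no adversary with oracle access distinguishes it from a uniformly random permutation or function with more than negligible advantage. If one-way functions exist, there are PRFs with any polynomially bounded input and output lengths [7, 9].

## 3 Definitions and Adversarial Models for LBFs

We restate what we need from [1].

### 3.1 LBF Definition

A polynomial-time training procedure maps $S$ to a training set, and then to a model $\mathscr L:\mathfrak D\to[0,1]$ with a threshold $\tau$. The *side* of $x$ is $\sigma(x)=1$ if $\mathscr L(x)\ge\tau$, and $\sigma(x)=0$ otherwise. The procedure has *errors* $(\varepsilon_p,\varepsilon_n)$ if each non-member gets side 1 with probability at most $\varepsilon_p$, and each member gets side 0 with probability at most $\varepsilon_n$.

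**Definition 2.** An *$(n,\tau,\varepsilon,\varepsilon_p,\varepsilon_n)$-LBF* trains such a model and then builds a classical representation $M$. It answers queries using both, and is complete and sound as in Definition 1.

A *standard* LBF accepts all of side 1 and refers side 0 to a backup CBF. A *PRP-LBF* has keys $\mathsf{sk}_0,\mathsf{sk}_1$ for a PRP on $\mathfrak D$, and backup representations $M_0,M_1$, where $M_j$ accepts all of

$$S_j=\{\mathsf{PRP}_{\mathsf{sk}_j}(x): x\in S,\ \sigma(x)=j\}.$$

It accepts an element $x$ of side $j$ exactly when $M_j$ accepts $\mathsf{PRP}_{\mathsf{sk}_j}(x)$. As in [1], keys count toward memory but are never shown to the adversary.

### 3.2 Security Games

The games have a common form.

1. The adversary chooses $S\subseteq\mathfrak D$ of size $n$.
2. The challenger trains the model and builds the filter.
3. The adversary makes at most $t$ adaptive queries to the filter. It also has oracles for the training and construction algorithms.
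4. The adversary outputs a guess $x^*$ and a bit $b$, where $b=1$ means that it bets.

The guess is *fresh* if it lies outside $S$ and was not queried. Let $W$ be the event that $b=1$ and the guess is fresh and accepted.

**Full adaptivity.** In `LFAGame`, the adversary must bet. The filter is *$(n,t,\delta)$-secure* if every adversary has $\Pr[W]\le\delta$ for all large $\lambda$.

**Bet-or-pass.** In `LBPGame`, the adversary gains $1/\varepsilon$ if $W$ occurs, loses $1/(1-\varepsilon)$ on any other bet, and gets nothing if it passes. Its expected profit is therefore

$$\frac{\Pr[W]}{\varepsilon}-\frac{\Pr[b=1]-\Pr[W]}{1-\varepsilon}=\frac{\Pr[W]-\varepsilon\Pr[b=1]}{\varepsilon(1-\varepsilon)}. \tag{1}$$

The filter is *secure* if this is at most $\mathsf{negl}$ for every adversary.

The additional oracles in Step 3 run public algorithms on fresh coins, including fresh keys, so the adversary can run them itself. (Remark 4 covers a construction oracle that reuses the challenger's key.) We drop these oracles and strengthen the adversary: **it receives the challenger's training set, model and representation, that is, everything except the key.**

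Both constructions below use their key only to evaluate a PRP or PRF on the members of $S$, the queries and the guess. In the *ideal game*, this primitive is replaced by a uniformly random permutation or function.

**Lemma 1.** *Passing to the ideal game changes $\Pr[W]$ and $\Pr[b=1]$ by at most $\mathsf{negl}$.*

*Proof.* A distinguisher can run the whole game with at most $n+t+1$ calls to its oracle, and report whether the event occurred. ∎

## 4 Our Constructions

Each construction starts by running a given training procedure, which determines $\sigma$. It then draws one key $\mathsf{sk}$.

**Construction 1: PRP-LBF with shared randomness.** Let $\mathbf C$ be an $(n,\varepsilon)$-Bloom filter. Set $\mathsf{sk}_0=\mathsf{sk}_1=\mathsf{sk}$ and $\pi=\mathsf{PRP}_{\mathsf{sk}}$, and compute

$$U\leftarrow\mathbf C_1(\pi(S)).$$

For $j=0,1$, store a representation $M_j$, no longer than $U$, that accepts all of $S_j$ and nothing that $U$ rejects. If $\mathbf C$ is a standard CBF, obtain $M_j$ by inserting only $S_j$ into an empty array with the hash functions of $U$. For any other $\mathbf C$, a copy of $U$ will do.

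For standard CBFs, this is the construction of [1] with the same key and hash functions on both sides. In all cases,

$$\text{the LBF accepts }x\quad\Longrightarrow\quad U\text{ accepts }\pi(x). \tag{2}$$

**Construction 2: a set of tags.** Let $\ell=\lceil\log(2n/\varepsilon)\rceil$ and $F=\mathsf{PRF}_{\mathsf{sk}}:\mathfrak D\to\{0,1\}^\ell$. The *tag* of $x$ is the $(\ell+1)$-bit string $\sigma(x)\,\|\,F(x)$. Store the set $M$ of tags of members of $S$, and accept $x$ exactly when its tag is in $M$.

## 5 Security and Performance Analysis

### 5.1 Fully Adaptive Adversary

Part (b) of the following theorem is [1, Theorem 10], with $\lambda$ bits to spare.

**Theorem 1.** *Assume that PRPs on $\mathfrak D$ exist.*

*(a) For every $(n,\varepsilon)$-Bloom filter $\mathbf C$ and every training procedure with errors $(\varepsilon_p,\varepsilon_n)$, Construction 1 is an $(n,\tau,\varepsilon,\varepsilon_p,\varepsilon_n)$-LBF. It is $(n,t,\varepsilon+\mathsf{negl})$-secure under* `LFAGame` *for every polynomial $t$.*

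*(b) Let $\mathbf B$ be a standard $(n,\tau,\varepsilon,\varepsilon_p,\varepsilon_n)$-LBF of $m$ bits, of which $m_C$ belong to its backup CBF. Then some PRP-LBF has the security in (a) and uses at most $m+m_C+\lambda$ bits. It keeps the model of $\mathbf B$ whenever that backup is an $(n,\varepsilon)$-Bloom filter.*

*Proof.* (a) Completeness holds because $M_j$ accepts $S_j$. Soundness follows from (2), since $x\notin S$ implies $\pi(x)\notin\pi(S)$ for every key. By Lemma 1, it remains to show that $\Pr[W]\le\varepsilon$ in the ideal game.

Fix $S$, the model, and the values of $\pi$ on $S$. Shuffle $\mathfrak D\setminus\pi(S)$ into a deck, independently of all other coins, and let $y$ be its bottom card. Sample the rest of $\pi$ as it is needed: *each new query outside $S$ takes the top remaining card, and the guess, if fresh, takes $y$.* A fresh guess is a non-member that has no card yet, so the deck is not exhausted and still contains $y$. Given the history at any point, the remaining cards are in uniformly random order. Their top and bottom cards are thus each uniform among the unused values, and the simulation is exact. By (2), the event $W$ implies that $U$ accepts $y$. But $y$ lies outside $\pi(S)$ and is independent of $U$. The soundness of $\mathbf C$ gives

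$$\Pr[W]\le\Pr[U\text{ accepts }y]\le\varepsilon.$$

(b) If the backup of $\mathbf B$ is an $(n,\varepsilon)$-Bloom filter, apply (a) to that backup and the training procedure of $\mathbf B$. The memory is at most $(m-m_C)+2m_C+\lambda$.

Otherwise, note that $\mathbf B$ as a whole is an $(n,\varepsilon)$-Bloom filter by Definition 2. Apply (a) with $\mathbf C=\mathbf B$ and the constant model $\sigma\equiv0$. Neither this model nor $M_1$ needs storage, so the memory is at most $m+\lambda$. ∎

**Remark 1 (why the backups are tied together).** The proof in [1] infers the security of two independently built backups from the security of each. This inference fails for general CBFs, as an always-accepting state of the kind used in [13] shows. Let $\mathbf C_1$ output "accept everything" with probability $\varepsilon$, and otherwise store its set exactly. Against one such filter, no adversary wins with probability above $\varepsilon$. Against two, an adversary who knows two non-members on each side tests one per side, and guesses the other on a side that accepted. It wins with probability $2\varepsilon-\varepsilon^2$.

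**Remark 2 (independent keys).** If $|\mathfrak D|$ is superpolynomial, the security proof also allows independent keys. Build $U$ from $S_0\cup S_1$, padded to size $n$ if necessary, and replace both PRPs by random permutations $\pi_0,\pi_1$. The map $x\mapsto\pi_{\sigma(x)}(x)$ is evaluated on $q\le n+t+1$ points. Both it and a single random permutation can be coupled to agree with a random function until two values of that function collide. Hence $\Pr[W]$ changes by at most $q^2/|\mathfrak D|$, which is negligible.

### 5.2 Bet-or-Pass Adversary

Since $\log\frac1\varepsilon>1$, the next theorem gives [1, Theorem 14] when applied to the model of a standard LBF.

**Theorem 2.** *Assume that one-way functions exist, and let $0<\varepsilon<1/2$. Take any training procedure with errors $(\varepsilon_p,\varepsilon_n)$ whose model occupies $m_L$ bits. For all large $\lambda$, Construction 2 is an $(n,\tau,\varepsilon,\varepsilon_p,\varepsilon_n)$-LBF. It is secure under* `LBPGame` *for every polynomial $t$, and uses at most $m_L+n(\log\frac1\varepsilon+6)+\lambda$ bits.*

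*Proof.* In the ideal game, condition on the history up to and including the output $(b,x^*)$. This determines $M$ and $\sigma(x^*)$. If $x^*$ is fresh, then $F$ has not been evaluated there, so $F(x^*)$ is uniform. At most $n$ of its $2^\ell\ge2n/\varepsilon$ possible values give a tag in $M$. Averaging and applying Lemma 1, we obtain in the real game

$$\Pr[W]\le\frac\varepsilon2\Pr[b=1]+\mathsf{negl}. \tag{3}$$

By (1), the expected profit is at most $\mathsf{negl}$.

Completeness is immediate. For soundness, apply (3) to the adversary that chooses the worst pair $(S,x)$ with $x\notin S$ and bets on $x$ at once. The error is at most $\varepsilon/2+\mathsf{negl}\le\varepsilon$ for large $\lambda$.

To store $M$, let $r=\lceil\log(8/\varepsilon)\rceil$ and read the tags as integers below $2^{\ell+1}<8n/\varepsilon\le n2^r$. Sort them and list the successive gaps, starting from 0. Write a gap $d$ as $\lfloor d/2^r\rfloor$ ones, a zero, and the $r$ low bits of $d$. The gaps sum to less than $n2^r$, so the unary parts contain fewer than $n$ ones in total. The list, padded with ones, therefore fits in $n(r+2)<n(\log\frac1\varepsilon+6)$ bits. A query scans it in polynomial time. ∎

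**Remark 3 (other data structures).** The security argument does not depend on the encoding, so any exact dictionary may hold $M$ if faster queries are wanted. The argument also bounds the profit against the Cuckoo-LBF of [1]. There, a fresh guess compares two new $k$-bit PRF values with two table cells. In the ideal game it succeeds with conditional probability at most $2^{1-k}$, which suffices in (1) once $k\ge\log(2/\varepsilon)$.

**Remark 4 (a long-term key).** Suppose that the construction oracle must reuse the challenger's key $K$. Assuming one-way functions, both theorems extend to this setting by salting, as in [5]. Each run of the construction algorithm draws a public $\lambda$-bit salt $s$ and uses $\mathsf{sk}=\mathsf{PRF}_K(s)$. Replace $\mathsf{PRF}_K$ by a random function. Salts repeat with negligible probability, and otherwise the runs have independent uniform keys, as in Section 3.2. The salt costs $\lambda$ more bits, which stays within both memory bounds of [1].

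### 5.3 Partially Adaptive and Always-Bet Adversaries

Two further games appear in [1]. In `LPAGame`, some queries are drawn uniformly instead of being chosen, and in `LABGame`, the training and construction oracles are absent. An `LFAGame` adversary can simulate either game, drawing any random queries itself. So Theorem 1 holds for both. Taking $b=1$ in (3) shows that Construction 2 is $(n,t,\varepsilon)$-secure under `LFAGame`, and hence it is secure in all four games.
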